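# ABSOLUTE INTEGRALITY GAPS FOR MULTIFLOWS BEYOND RINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in any connected digraph with integral capacities and cyclomatic number $\gamma\ge1$, the maximum fractional and integral multiflow values differ by at most $6\gamma-3$, and that a difference of $\gamma$ can occur. Over the subdivisions of a connected undirected multigraph with $m\ge2$ edges and no vertex of degree 2, the worst difference is $\Theta(m)$. Moreover, we determine the undirected topologies for which it is always smaller than 1: chains, rings, and subdivided stars with three, four or five legs.

**Keywords.** Combinatorial optimization, maximum integral multiflow, integrality gap, cyclomatic number, ring networks.

## 1. Introduction

Let $G$ be a graph with an integral capacity $u_e\ge0$ on each edge $e$, and let $\mathfrak L$ be a list of pairs $\{s_k,t_k\}$ of distinct vertices. Denote by $\mathcal P$ the set of chains linking the two vertices of a pair. The maximum integral multiflow problem IMFP is the following program:

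$$
(P\text{-}IMFP)\quad\left|\begin{array}{lll}
\max & \displaystyle\sum_{p\in\mathcal P} f_p &\\
\text{s. t.} & \displaystyle\sum_{p\ni e} f_p\le u_e & \text{for each edge } e\\
& f_p\in\mathbb N & \forall p\in\mathcal P
\end{array}\right.
$$

In a digraph, edges become arcs and chains become directed paths from $s_k$ to $t_k$. We write $\nu$ for the optimal value and $\nu^*$ for that of the continuous relaxation, and we call $\nu^*-\nu$ the *gap*.

In oriented trees the constraint matrix is totally unimodular, so the gap is zero (see [7, 13]). Bentz, Costa, Létocart and Roupin [6], using ideas from [2, 4], proved that in directed and undirected rings it is smaller than 1, whatever the size of the ring, the capacities and the pairs. This raises the question studied here: which feature of a network keeps the gap bounded independently of its size? The proof in [6] relies on the circular 1's property, which can be lost by attaching pendant edges to the ring. In general, rounding down a basic solution only bounds the gap by the number of edges.

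Several related results are known. In undirected trees IMFP is APX-hard and has a 2-approximation [8]. Bentz [5] extended the results of [8] to graphs with fixed cyclomatic number; these guarantees are multiplicative. Anand and Erlebach [2] obtained a constant additive error for routing and call control in rings. An integrality theorem for multiflows with demands holds in series-parallel digraphs [12]. We know of no earlier additive bound in terms of the cyclomatic number.

Our method is closest to work on matchings with $k$ side constraints. There, splitting alternating paths and cycles as necklaces gives an additive loss $O(k^2)$ [9, 11], and Section 1.2 of [3] reports recent improvements to $O(k)$ for bipartite matchings and matroid intersection. We borrow this splitting idea, and combine it, as [3] does, with the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [14]. Multiflows present an additional difficulty. In a matching, the defect created by a cut is repaired by deleting an edge. In a network, a rounding error is a flow, which may overload a long stretch shared by arbitrarily many short paths. We therefore balance the errors exactly on every arc, make only the paths leaving a spanning tree integral, and round the other paths afterwards.

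Section 2 gives some preliminary tools. In Section 3, we bound the gap by $6\gamma-3$ in connected digraphs with cyclomatic number $\gamma\ge1$, show that linear growth is necessary, and derive additive approximation algorithms. In Section 4, we determine the worst gap of every undirected topology up to a constant factor. In Section 5, we find all the undirected topologies that share with rings a gap smaller than 1.

## 2. Conventions and preliminary tools

A digraph is *connected* if its underlying graph is; parallel and opposite arcs are allowed. The *cyclomatic number* of a connected digraph $(V,A)$ is $\gamma=|A|-|V|+1$. A *packing for $u$* is a multiset of paths that uses each arc $a$ at most $u_a$ times. We write $\chi_p$ for the incidence vector of $p$, and $x^+$ for $\max(x,0)$.

**Zero capacities.** We allow them for convenience only. An edge $vw$ of capacity 0 can be replaced by two edges $vz$ and $zw$ of capacity 1, with two new pairs $\{v,z\}$ and $\{z,w\}$. The chains using the new edges include all those of the new pairs and carry at most two units, so $\nu$ and $\nu^*$ both increase by exactly 2. Hence our lower bounds for subdivisions also hold with positive capacities.

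**Trimming.** Fix a sequence of edges, and suppose that each chain $p$ carrying flow is assigned an initial segment $I_p$ of it, possibly empty. Let $\alpha(e)$ be the total flow on the chains with $e\in I_p$. Remove one unit of flow from the chains with $I_p\neq\emptyset$ (or all their flow, if there is less), taking the longest segments first. Since the segments are nested, each $\alpha(e)$ becomes $(\alpha(e)-1)^+$. An integral flow remains integral.

**Classical results.** We use the following three facts.

* (F1) The incidence matrix of the arcs of an oriented tree and any family of its directed paths is totally unimodular [13].
* (F2) (Hobby and Rice [10].) For any integrable real functions $g_1,\dots,g_d$ on $[0,N]$, there is a step function $s:[0,N]\to\{-1,1\}$ with at most $d$ sign changes such that $\int sg_i=0$ for all $i$.
* (F3) Every graph has a maximum fractional matching that takes value 1 on a matching, value $\frac12$ on some odd cycles, and value 0 elsewhere, these cycles being vertex-disjoint from each other and from the matching [13].

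## 3. An additive bound for general digraphs

In this section, $G=(V,A)$ is a connected digraph with cyclomatic number $\gamma\ge1$, and $d=2\gamma-1$. We first show that halving all the capacities costs little more than half of the flow.

**Lemma 1.** *Let $u\in\mathbb N^A$ and let $Q$ be a packing for $2u$. Then $Q$ contains a packing for $u$ with at least $(|Q|-3d)/2$ paths.*

*Proof.* For each arc used an odd number of times, add a dummy path consisting of this arc alone. Let $\bar Q$ be the resulting multiset. Its load vector $\ell=\sum_{p\in\bar Q}\chi_p$ is even and satisfies $\ell\le2u$.

Choose a spanning tree $T$ of the underlying graph. Subdivide each of the $\gamma$ other arcs by a new vertex, called a *hub*, and keep its capacity on both new arcs. A path of $\bar Q$ is *long* if it contains a hub, and *short* otherwise. Short paths lie in $T$. Cut each long path into two *halves* at its first hub. By a *piece* we mean a short path or a half.

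For a real vector $z$ on the arcs, let $\partial z(v)$ be its inflow minus its outflow at $v$. Put
$$Z=\{z:\ \partial z(v)=0\text{ at every vertex }v\text{ that is not a hub}\}.$$
The kernel of $\partial$ has dimension $\gamma$, and $\partial Z$ consists of vectors supported on the $\gamma$ hubs with sum zero. Thus $\dim Z\le d$.

*Forming segments.* Consider the auxiliary multigraph on $V$ having, for each $p\in\bar Q$, an edge between the two ends of $p$. The degree of $v$ has the parity of $\partial\ell(v)$, so it is even. Decompose this multigraph into cycles, and choose a direction on each. Set $\varepsilon_p=1$ if $p$ is then traversed from its origin to its end, and $\varepsilon_p=-1$ otherwise. The halves of $p$ inherit this sign.

Set aside the cycles containing only short paths. Every other cycle describes a closed walk in the underlying graph. Cutting it wherever a long path was cut divides it into *segments*, each made of a half, zero or more short paths, and another half. Number the segments from 1 to $N$, one cycle after another, following the cyclic order within each cycle. Define
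$$z_i=\sum_{\pi\text{ piece of segment }i}\varepsilon_\pi\chi_\pi .$$
The sum $\partial z_i$ telescopes and the segment begins and ends at hubs, so $z_i\in Z$.

*Balancing the segments.* Apply (F2) to the coordinates, in a basis of $Z$, of the function equal to $z_i$ on $(i-1,i)$. We obtain a function $s$ with at most $d$ sign changes. The numbers $\sigma_i=\int_{i-1}^i s\in[-1,1]$ satisfy
$$\sum_{i=1}^N\sigma_iz_i=0.\tag{1}$$

Call a long path *good* if its halves lie in segments $i$ and $j$ with $\sigma_i=\sigma_j\in\{-1,1\}$, and *bad* otherwise. There are two kinds of bad paths.

* The path joins successive segments $i$ and $i+1$ of a cycle. Then $s$ changes sign in $(i-1,i+1)$. A point belongs to at most two such intervals, so there are at most $2d$ paths of this kind.
* The path closes a cycle whose segments are $i,\dots,j$. Then $s$ changes sign in $(i-1,j)$. These intervals are disjoint, so there are at most $d$ paths of this kind.

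Hence at most $3d$ paths are bad.

*Building the packing.* For $\tau\in\{-1,1\}$, give each piece $\pi$ of segment $i$ the weight
$$x^\tau_\pi=\tfrac12(1+\tau\sigma_i\varepsilon_\pi)\in[0,1].$$
Give weight $\frac12$ to the paths set aside. By (1),
$$\sum_\pi x^\tau_\pi\chi_\pi=\frac\ell2+\frac\tau2\sum_i\sigma_iz_i=\frac\ell2\le u .$$
The two halves of a good path have the same weight, which is 0 or 1. Discard the bad paths and the dummy paths. We are left with two fractional packings for $u$, both integral on the long paths. The two weights of each remaining path sum to 1, so one of these packings has value at least $(|Q|-3d)/2$.

Keep the long paths of weight 1 in that packing. The residual capacities are integral, and the weights of the short paths satisfy them. By (F1), these weights can be replaced by values in $\{0,1\}$ without violating a capacity or decreasing their sum. □

**Theorem 1.** *In a connected digraph with cyclomatic number $\gamma\ge1$, every instance of IMFP satisfies $\nu^*-\nu\le6\gamma-3$.*

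*Proof.* Write $\nu(u)$ for the optimum with capacities $u$. Lemma 1 gives $\nu(2u)\le2\nu(u)+3d$ for every integral $u$. By induction,
$$2^{-j}\nu(2^ju)\le\nu(u)+3d\left(2^{-1}+\dots+2^{-j}\right)\le\nu(u)+3d .$$
If $f$ is a maximum fractional multiflow, the left-hand side is at least $2^{-j}\sum_p\lfloor2^jf_p\rfloor$, which tends to $\nu^*$. Finally, $3d=6\gamma-3$. □

As observed in [6], turning a problem with demands into a maximization problem destroys the ring structure. However, it preserves the cyclomatic number.

**Corollary 1.** *If integral demands can be routed fractionally in a connected digraph with integral capacities and cyclomatic number $\gamma\ge1$, then all but at most $6\gamma-3$ units of demand can be routed integrally within the same capacities.*

*Proof.* Replace each source $s_k$ by a new vertex, joined to $s_k$ by an arc whose capacity is the demand of the pair. Then $\nu^*$ is the total demand, and Theorem 1 applies. □

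We now show that Theorem 1 is tight up to a constant factor, and that the strict bound for rings already fails for $\gamma=1$.

**Proposition 1.** *For every $\gamma\ge1$, there is an instance with unit capacities, on a connected acyclic digraph with cyclomatic number $\gamma$, whose gap is at least $\gamma$.*

*Proof.* Take the four arcs $(x_i,y_j)$, $i,j\in\{0,1\}$. For $i\in\mathbb Z_4$, add the pendant arcs $(s_i,x_{i\bmod2})$ and $(y_{i\bmod2},t_i)$, and the pairs $(s_i,t_i)$ and $(s_i,t_{i+1})$. Each pair has a unique path and each arc lies on two of these eight paths, so $\nu^*\ge4$.

An integral multiflow of value 4 would use every source and every sink once. It would therefore route either all the pairs $(s_i,t_i)$ or all the pairs $(s_i,t_{i+1})$. The first choice uses $(x_0,y_0)$ twice and the second uses $(x_0,y_1)$ twice. Thus $\nu\le3$. To conclude, take $\gamma$ copies and identify their vertices $s_0$. □

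The proof of Theorem 1 can be made constructive.

**Proposition 2.** *In a connected digraph with cyclomatic number $\gamma\ge1$, one can compute an integral multiflow of value at least*

* *(i) $\nu^*-(6\gamma-2)$, in polynomial time when $\gamma$ is fixed;*
* *(ii) $\nu^*-O(\gamma\log|A|)$, in polynomial time when $\gamma$ is part of the input.*

*Proof.* By linear programming, compute a maximum fractional multiflow $f$ using at most $|A|$ paths. Route $\lfloor f_p\rfloor$ units on each path $p$, and let $u'$ be the residual capacities. With $j=\lceil\log_2|A|\rceil$, round the fractional parts down to multiples of $2^{-j}$, which loses at most one unit. Multiplying by $2^j$ gives a packing for $2^ju'$ with at most $2|A|^2$ paths. Apply Lemma 1 $j$ times. Each application has $N=O(|A|^2)$, and all its steps take polynomial time except the search for $s$.

For (i), enumerate the initial sign of $s$ and the intervals $[i-1,i]$ containing its successive sign changes. For each of these $N^{O(d)}$ choices, finding positions that satisfy (1) is a linear program.

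For (ii), we use repeated bisection, in the spirit of Alon and Graur [1]. Maintain a solution $\sigma\in[-1,1]^N$ of (1) that is constant on blocks of consecutive indices, starting with one block of value 0. A block is *free* if its value is not $\pm1$. In each round, bisect every free block having several indices. Then, treating the values of the free blocks as variables, move to a vertex of the polytope defined by (1) and the bounds $\pm1$. At most $d$ blocks remain free.

After $\lceil\log_2N\rceil$ rounds, the free blocks are singletons and there are at most $d\lceil\log_2N\rceil$ boundaries between blocks. So $\sigma$ comes from a function $s$ with at most $d(\lceil\log_2N\rceil+1)$ sign changes. The proofs of Lemma 1 and Theorem 1 apply with this number in place of $d$. □

## 4. The case of undirected graphs

In undirected graphs the cyclomatic number does not control the gap, which is unbounded even in stars. The relevant parameter is the size of the graph once its vertices of degree 2 are suppressed.

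A *topology* is either a single loop, or a connected multigraph with at least one edge and no vertex of degree 2 (loops are allowed and count twice in the degree). Every connected graph with an edge is a subdivision of a topology; rings are the subdivisions of the loop. Let $g(H)$ be the supremum of the gap over all instances on subdivisions of the topology $H$.

**Lemma 2.** *Some subdivision of $H$ carries an instance with gap $\frac12\sum_{v\in V(H)}\lfloor\deg(v)/3\rfloor$.*

*Proof.* Subdivide every edge twice. At each vertex $v$ of $H$, choose $\lfloor\deg(v)/3\rfloor$ disjoint triples of incident edges. Give these edges capacity 1, and all the others capacity 0. For each triple, put in $\mathfrak L$ the three pairs formed by its ends other than $v$. The edges of capacity 1 form vertex-disjoint stars, and each triple contributes $\frac32$ to $\nu^*$ and 1 to $\nu$. □

**Theorem 2.** *Every topology $H$ with $m\ge2$ edges satisfies $m/10\le g(H)\le14m$.*

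*Proof.* Every edge of $H$ has an end of degree at least 3, and $\lfloor k/3\rfloor\ge k/5$ for $k\ge3$. So the lower bound follows from Lemma 2.

For the upper bound, we reduce to the directed case. Let $f$ be a maximum fractional multiflow on a subdivision $G$ of $H$. Call the vertices of $H$ *nodes*, and the $m$ subdivided edges *threads*. Give each thread a forward direction. A chain with no node in its interior lies in one thread, and we orient it forward. Orient every other chain arbitrarily. Its interior nodes divide it into initial or final segments of threads (a whole thread counts as initial).

Consequently, the edges of a given thread that a chain $p$ traverses backward form the disjoint union of an initial segment $I_p$ and a final segment $J_p$, both possibly empty. For an edge $e$ of this thread, let $\alpha(e)$ and $\beta(e)$ be the total flows on the chains with $e\in I_p$ and $e\in J_p$ respectively. Put $b_e=\lfloor\alpha(e)+\beta(e)\rfloor\le u_e$.

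For each thread, consider the trimming of $f$ with respect to the segments $I_p$, and the one with respect to the segments $J_p$ (read from the other end). Decrease each $f_p$ by the largest amount that one of these $2m$ trimmings removes from it. The resulting multiflow $f'$ has value at least $\nu^*-2m$. Its backward flow on $e$ is at most
$$(\alpha(e)-1)^++(\beta(e)-1)^+\le\lfloor\alpha(e)\rfloor+\lfloor\beta(e)\rfloor\le b_e,$$
and its forward flow is at most $u_e-\alpha(e)-\beta(e)\le u_e-b_e$.

Build a digraph $D$ by replacing each thread with two directed copies that share only their end nodes. The forward copy has capacities $u_e-b_e$, and the backward copy has capacities $b_e$. Then $D$ is connected, and its cyclomatic number $2m-|V(H)|+1$ lies between 1 and $2m$.

An oriented chain can pass from one copy to another only at a node, so each chain carrying flow lifts to a path of $D$. Take the ends of the lifted paths as terminal pairs. Then $f'$ is feasible in $D$, and Theorem 1 gives an integral multiflow in $D$ of value at least $\nu^*-2m-12m$. Its paths project onto walks of $G$ linking pairs of $\mathfrak L$, and these walks use each edge $e$ at most $u_e$ times in total. Shortening them to chains completes the proof. □

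The reduction takes polynomial time. By Proposition 2, IMFP can thus be approximated in polynomial time within an additive error of $14m$ on the subdivisions of any fixed topology with $m\ge2$ edges.

## 5. Topologies with gap smaller than 1

We first compute $g$ exactly for stars. The proof uses the greedy choice and the link with matchings found in [8], and unit slots as in [15].

**Proposition 3.** *For $k=1$ and for $k\ge3$, we have $g(K_{1,k})=\frac12\lfloor k/3\rfloor$.*

*Proof.* Lemma 2 gives the lower bound. Consider an instance on a subdivided star with $k$ legs.

Suppose that the chain of some pair lies in one leg. Among such chains, choose $p$ so that its end nearest to the center is as far from the center as possible. Every chain of $\mathcal P$ meets $p$ in a segment starting at that end, or in no edge. If $p$ has an edge of capacity 0, delete its pair. Otherwise, replace $u$ by $u-\chi_p$. Both $\nu$ and $\nu^*$ decrease by at least 1, since a unit can be added back on $p$, and by at most 1, by trimming along $p$. The gap is unchanged. Repeating this step, we may assume that every chain of $\mathcal P$ joins two different legs.

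Let $c_i(t)$ be the smallest capacity among the first $t$ edges of leg $i$, counted from the center. Create *slots* $(i,j)$ for $1\le j\le c_i(1)$. Slot $(i,j)$ *serves* the vertex at distance $t$ on leg $i$ if $j\le c_i(t)$. Let $\Gamma$ be the graph on the slots in which two slots are adjacent if they serve the two vertices of a pair.

A matching of $\Gamma$ gives an integral multiflow of the same value, because only slots $(i,j)$ with $j\le c_i(t)$ can load the $t^{th}$ edge of leg $i$. Conversely, in a fractional multiflow, at most $c_i(t)$ units end on leg $i$ at distance $t$ or more. Fill the slots $(i,1),(i,2),\dots$ with one unit each, taking the flow that ends on leg $i$ by decreasing distance. Every portion of flow lands in a slot serving its end. Coupling the portions at the two ends of each chain gives a fractional matching of $\Gamma$ of the same value. Hence the gap is at most the difference between the fractional and integral matching numbers of $\Gamma$.

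Choose a fractional matching as in (F3), with the smallest number $r$ of odd cycles. This difference is at most $r/2$. No edge joins two of the cycles, since their union would then have a perfect matching, contradicting the choice of $r$. The neighborhoods of the slots of one leg are nested, so two of the cycles cannot meet the same leg. Moreover, each odd cycle meets at least three legs, because slots of the same leg are nonadjacent. Thus $r\le\lfloor k/3\rfloor$. □

Next, we show that one pendant edge is enough to destroy the bound for undirected rings.

**Lemma 3.** *Some instance on a ring with one pendant edge has gap at least 1.*

*Proof.* Take the ring with edges $e_i=v_{i-1}v_i$, $1\le i\le8$, where $v_8=v_0$, and add the edge $e_0=v_0w$. The edges $e_1,e_2,e_7,e_8$ have capacity 2, and the others have capacity 1. The table lists eight pairs, each with one of its two chains.

| Chain | Pair | Edges |
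|---|---|---|
| $q_1$ | $v_7,v_3$ | $e_8,e_1,e_2,e_3$ |
| $q_2$ | $v_1,v_4$ | $e_2,e_3,e_4$ |
| $q_3$ | $v_3,v_5$ | $e_4,e_5$ |
| $q_4$ | $v_4,v_7$ | $e_5,e_6,e_7$ |
| $q_5$ | $v_5,v_1$ | $e_6,e_7,e_8,e_1$ |
| $a$ | $w,v_2$ | $e_0,e_1,e_2$ |
| $b$ | $w,v_6$ | $e_0,e_8,e_7$ |
| $c$ | $v_6,v_2$ | $e_7,e_8,e_1,e_2$ |

Routing $\frac12$ on each chain is feasible, so $\nu^*\ge4$. The other chain of each pair contains $q_1$, $q_3$ or $q_4$. Hence we only need to consider integral multiflows on the listed chains. Suppose that one has value at least 4.

Each $q_i$ carries at most one unit, and $q_i$ and $q_{i+1}$ share an edge of capacity 1 for $1\le i\le4$. If three of the $q_i$ are used, they are $q_1,q_3,q_5$. These saturate $e_1$ and $e_8$ and block $a,b,c$, so the value is 3.

Therefore $a,b,c$ carry at least two units. Because of $e_0$, any two of these units are routed on $c,c$, on $c,a$, or on $c,b$. By the symmetry $v_i\leftrightarrow v_{8-i}$, assume one of the first two cases. Then $e_1$ and $e_2$ are saturated, and so is $e_7$ or $e_0$. Only $q_3$ and $q_4$ remain available, and they share $e_5$. The value is at most 3, a contradiction. □

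**Theorem 3.** *The gap is smaller than 1 for every instance on every subdivision of a topology $H$ if and only if $H$ is the loop or one of $K_{1,1}$, $K_{1,3}$, $K_{1,4}$, $K_{1,5}$.*

*Proof.* Sufficiency is Corollary 1 of [6] for the loop, and Proposition 3 for the stars.

Conversely, assume that $H$ has the property and has at least two edges. By Lemma 2, it has exactly one vertex $v$ of degree at least 3, and $\deg(v)\le5$. All its other vertices are leaves. If there were a loop at $v$, some subdivision of $H$ would contain the graph of Lemma 3, and giving capacity 0 to the other edges would yield a gap of at least 1. So $H$ is a star with three, four or five edges. □

## 6. Concluding remarks

First, suppose that each pair has a profit in $[0,W]$ per unit of flow. Counting profits instead of paths in the proofs of Lemma 1 and Theorem 1 shows that the gap is at most $(6\gamma-3)W$ in connected digraphs with $\gamma\ge1$.

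Second, Theorem 1 does not reflect a general property of packing programs that are close to being totally unimodular. Take the stable set constraints of $K_{2n,n}$, which are totally unimodular, and add one constraint allowing at most $n$ vertices from the larger side. The integral optimum is $n$, whereas setting all the variables to $\frac12$ gives $3n/2$.

Finally, we have not determined the best constant: the worst gap in connected digraphs with cyclomatic number $\gamma\ge1$ lies between $\gamma$ and $6\gamma-3$. We also leave open whether an additive error $O(\gamma)$ can be achieved in polynomial time when $\gamma$ is not fixed.
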